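# Solving DBSCAN on Bounded Integer Data in Fixed Dimension Almost as Fast as Searching the Best Polytope Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact DBSCAN is usually solved by searching a tree index once per point, and the choice of tree can change the running time from linear to quadratic. We give one algorithm that competes with all such trees on every input. For fixed dimension $d$ and fixed $\sigma>0$, it clusters $n$ points with polynomially bounded integer coordinates, for any $\epsilon$ and $minpts$, in expected time $O(n^{\sigma}(n+W))$. Here $W$ is the number of nodes visited in the best index for that input. The index may consist of $n^{o(1)}$ trees of any shape, whose nodes are bounded by nested convex polytopes with $n^{o(1)}$ facets. It is built for free, and each query may use the tree that suits it best. The algorithm never sees this index, and its output is always correct. The same guarantee holds for batches of $k$-th nearest neighbor distances and for the bichromatic closest pair. The comparison is with searches that start from a single point and run to completion. It does not include dual-tree traversals or searches abandoned at the first witness.**

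***Index Terms*—density-based clustering, DBSCAN, instance optimality, tree index, nearest neighbor search**

## I. Introduction

DBSCAN [1] defines clusters by density. A point is a core-point if at least $minpts$ input points lie within distance $\epsilon$ of it, and core-points within distance $\epsilon$ of each other belong to one cluster. The worst case is believed to be hard. For $d\ge5$ the problem is at least as hard as Hopcroft's problem, which is conjectured to need about $n^{4/3}$ time [2], [3]. Many inputs are far easier, and implementations exploit this by searching a tree index.

Ma and Li [4] organize such implementations into four steps: core-points identification, pre-clustering, final-clustering, and assignment of border points. They pursue two goals. One is a running time specific to the instance. The other is to do no more work than any algorithm based on range search or nearest neighbors. They reach the second goal for a fixed underlying search, by observing that stopping a search early cannot make it longer. This leaves open which index to search, and that choice can be worth a factor of $n$ (Section V-D).

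The two goals meet in one question. *Is there a single algorithm that, on every input, is about as fast as the best index for that input?*

There are three obstacles. The number of trees is exponential, and evaluating one takes as long as using it. A cut that helps most queries may multiply the cost of a few others, which later dominate the running time. Finally, different queries may need incompatible trees.

We answer the question positively for polytope trees in fixed dimension, on integer inputs of polynomial size. Algorithm 1 keeps the four steps of [4]. It reduces three of them to one primitive, the *tolerant range query*, as shown in Table I.

```
Algorithm 1: The new algorithm for DBSCAN
1 Identify core-points by tolerant range queries;
2 Pre-cluster by any method (single points are allowed);
3 Final-cluster by tolerant range queries;
4 Assign border and noise points by tolerant range queries;
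```

TABLE I: Overview of the techniques

| task | technique | section |
|---|---|---|
| tolerant range query | queries as random pivots, budgeted recursion | IV |
| core-points, border points | shrinking window around the $k$-th distance | V-A |
| final-clustering | merging with decreasing tolerance | V-B |

### A. Contributions

All results are for fixed $d$ and $\sigma>0$, and for integer coordinates in $[0,U)$. Let $N=\max(n,U,2)$. They compare against every index of at most $N^\beta$ polytope trees with at most $H$ facets per region, where $\beta=\beta(d,\sigma)>0$.

First, exact DBSCAN is solved in expected time $O(N^\sigma H^{2d+2}(n+W))$, where $W$ is the search cost of the index (Theorem 4). There is no further dependence on $minpts$. The class of indexes includes kd-trees, quadtrees, R-trees, fair split trees, binary space partitions and partition trees.

Second, the same bound holds for batches of $k$-th nearest neighbor distances and for the bichromatic closest pair (Theorem 2).

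Third, both results follow from a structural fact (Lemmas 4 and 5). Suppose the data are cut into shells around queries that use some good tree. Then the cuts do only a bounded amount of damage to that tree, although the algorithm does not know it.

The results are theoretical. The hidden constants are large, and no experiments are reported.

### B. Paper organization

Section II discusses earlier work, and Section III defines the benchmark. Section IV solves the tolerant range query. Section V applies it to DBSCAN and discusses the limits of the benchmark. Section VI concludes.

## II. Related Works

### A. Worst-case and instance-specific bounds for DBSCAN

For constant $minpts$, exact DBSCAN takes $O(n\log n)$ time in the plane [5], and Cheng [6] recently obtained near-linear expected time in three dimensions. In higher dimensions the algorithm of [2] relies on the bichromatic closest pair algorithm of [7], whose exponent tends to 2 with $d$. Mo, Song and Ding [8] give bounds under assumptions on the doubling dimension.

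Ma and Li [4] state a bound of $O(n^{1+\delta}\log n)$ for inputs with $n^\delta$ pre-clusters. We do not use it. Its proof bounds the ratio of $\epsilon$ to the smallest $minpts$-th neighbor distance in terms of the pre-cluster size (Lemma 3 of [4]), but that ratio is unbounded for a fixed number of points. Section V-D gives an input with two pre-clusters on which pruning by axis-parallel boxes takes quadratic time.

### B. Instance optimality and adaptive indexes

The closest earlier work is that of Afshani, Barbay and Chan [9]. They give order-oblivious instance-optimal algorithms for convex hulls, offline halfspace range reporting and other problems in two and three dimensions. In those problems the gap between easy and hard inputs, apart from output size, is logarithmic. Here it is polynomial.

Odds-on trees [10] adapt to a query distribution and compete with linear decision trees, using a worst-case structure as a backup. Har-Peled [11] approximates the spanning tree of minimum crossing number in polynomial time. Learned indexes [12] tune a layout to a workload heuristically. We know of no earlier algorithm whose total time, construction included, is within a small factor of the search cost of the best tree.

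Several ingredients are standard. Partitioning by a random sample of the ranges goes back to Clarkson [13], and range queries with a tolerance were studied by Arya and Mount [14]. The symmetry argument in Lemma 2 is that of the sampling lemma [15], applied to a spanning set with bounded coefficients as in [16]. Restarting with doubled budgets is familiar from [17].

## III. Preliminaries

The input $P$ has $n$ points in $\{0,\dots,U-1\}^d$, and distances are Euclidean. Put $D=d+1$ and $\Lambda=\lceil\log_2N\rceil$. We use a RAM with words of $O(\Lambda)$ bits, and hidden constants depend only on $d$ and $\sigma$. We may assume $\epsilon^2\le dU^2$, and we put $E=\lfloor\epsilon^2\rfloor$.

### A. DBSCAN terminologies

Let $\kappa_k(q,X)$ be the $k$-th smallest distance from $q$ to a point of $X$, or $\infty$ if $|X|<k$. Then $q\in P$ is a *core-point* iff $\kappa_{minpts}(q,P)\le\epsilon$. The *clusters* are the components of the graph that joins core-points at distance at most $\epsilon$. Any other point is assigned to the cluster of some core-point within distance $\epsilon$, and is noise if there is none.

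A *list of pre-clusters* $\mathcal C_1,\dots,\mathcal C_l$ is an ordered partition of the core-points in which each part lies in one cluster. For core-points $p,q$, let $u(p,q)$ be the least $r\ge0$ such that they are joined by a chain of core-points in which every step has length at most $r$ or stays in one pre-cluster.

### B. Tree indexes and their cost

**Definition 1** (polytope tree). *A polytope tree is a rooted tree whose leaves are the points of $P$. Each node $v$ has the set $P_v$ of leaves below it and a convex polytope $K_v$, called its region. The region of a child is contained in that of its parent. There are two kinds of trees.*

1. *In a Euclidean tree, $K_v\subseteq[0,U]^d$, and the region of a leaf $p$ is $\{p\}$. Put $\delta_q(x)=\|x-q\|^2$.*
2. *In a lifted tree, $K_v\subseteq[0,U]^d\times[0,dU^2]$, and the region of a leaf $p$ is $\{(p,\|p\|^2)\}$. Put $\delta_q(x,y)=y-2\langle q,x\rangle+\|q\|^2$.*

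*An index is a collection of polytope trees whose regions have at most $H$ facets, where $H\ge2$.*

In both kinds, $\delta_q$ is the squared distance to $q$ at the data points. Depth, fan-out and the precision of the regions are unrestricted.

If the regions of a tree are not nested, intersect each with those of its ancestors. This gives $H=2d$ for trees of boxes. It gives $H=O(h)$ for binary space partitions and partition trees [18] of depth $h$.

**Definition 2** (search). *A layer for $X\subseteq P$ is a set of nodes $v$ of one tree such that the sets $P_v\cap X$ are nonempty and partition $X$. A point $q$ is $(a,b)$-settled at $v$ if $\delta_q\ge a$ on all of $K_v$, or $\delta_q\le b$ on all of $K_v$. A search for $q$ in $X$ is a layer for $X$, in any one tree of the index, such that $q$ is settled at all its nodes. Its cost is the number of these nodes.*

If $a\le b$, then $q$ is settled at every leaf. If $q$ is settled at $v$, it is settled at all descendants of $v$.

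**Definition 3** (cost of an index). *Fix an index and a list of pre-clusters.*

1. *$W_k(X,Y)$ is the least total cost of searches in $X$ for all $q\in Y$, with $a=\min(\epsilon,\kappa)^2$ and $b=\max(\epsilon,\kappa)^2$, where $\kappa=\kappa_k(q,X)$.*
2. *$W_{\rm final}$ is the least total cost of searches for all core-points, where $q\in\mathcal C_j$ searches $X_q=\mathcal C_1\cup\dots\cup\mathcal C_{j-1}$. At a node $v$ we take $b=\epsilon^2$ and $a=\max_{p\in P_v\cap X_q}\min(\epsilon,u(p,q))^2$.*
3. *With $P^\circ$ the set of core-points, $W=W_{minpts}(P,P)+W_{\rm final}+W_1(P^\circ,P\setminus P^\circ)$.*

This cost is a lower bound for the usual algorithms.

**Lemma 1.** *Suppose an algorithm visits $V$ nodes of the index, and completes either*

1. *a range search of radius $\epsilon$ from every point, or*
2. *a $minpts$-nearest-neighbor search from every point, and a nearest neighbor search from each core-point in every earlier pre-cluster (the trees of the pre-clusters being placed under one root).*

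*Then $W\le2V$.*

*Proof.* A completed traversal ends at nodes that partition its targets. Each of them is pruned, accepted as a whole, or a leaf. Dropping nodes gives a layer for any subset of the targets.

A range search prunes beyond distance $\epsilon$ and accepts within distance $\epsilon$. It therefore serves as a search in all three terms of $W$, and each point occurs in two terms.

A $minpts$-nearest-neighbor search prunes only at distance at least $\kappa_{minpts}(q,P)$, so it serves in the first term. For a non-core point this distance exceeds $\epsilon$, so it also serves in the third. A search from $q\in\mathcal C_j$ in $\mathcal C_i$ prunes only at distance at least the closest pair distance of $\mathcal C_i$ and $\mathcal C_j$. That distance is at least $u(p,q)$ for all $p\in\mathcal C_i$. □

### C. The tolerant range query

**Definition 4** (tolerant range query).
**Input**: *a nonempty $X\subseteq P$, a set $Y$ of at most $N$ grid points, a threshold $t_q$ with $|t_q|\le2dU^2$ for each $q\in Y$, and a tolerance $g\in[1/2,\,2dU^2]$.*
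**Output**: *for each $q\in Y$, a list of pointers to disjoint stored subsets of $X$. Their union $Z_q$ contains every $p\in X$ with $\|p-q\|^2\le t_q$, and no $p$ with $\|p-q\|^2>t_q+g$.*

Thresholds and tolerances are multiples of $1/2$. Stored sets are shared between queries, so the output may be much smaller than $\sum|Z_q|$. The benchmark $W_{\rm tol}$ is the least total cost of searches in $X$ for all $q\in Y$, with $(a,b)=(t_q-4g,\,t_q+4g)$.

## IV. The new algorithm for the tolerant range query

Put $f_q=\delta_q-t_q$. The algorithm has levels $0,\dots,\ell$, where $\ell$ is a constant fixed at the end of this section. Let

$$R=\lceil(6dU^2)^{1/\ell}\rceil,\qquad G_i=gR^{\ell-i},\qquad \omega_i=\frac{G_i}{2D}.$$

Then $|f_q|\le G_0$ on $X$, and $G_\ell=g$. Let $\Delta_i$ be the largest power of two, possibly fractional, that is at most $\sqrt{G_i/R}/(20D^2)$. The *level-$i$ cubes* are the half-open cells of the grid of side $\Delta_i$. These grids are nested.

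A subproblem at level $j$ is a pair $A\subseteq X$, $B\subseteq Y$ such that

$$|f_q(p)|\le G_j\qquad\text{for all }p\in A,\ q\in B. \tag{1}$$

The algorithm has two modes. The *grid mode* competes with Euclidean trees, and the *plain mode* competes with lifted trees.

### A. Partitioning using random pivots

Given *pivots* $q_1,\dots,q_D\in B$, group the points $p\in A$ into *parts* according to the $D$ integers $\lfloor f_{q_k}(p)/\omega_{j+1}\rfloor$. In grid mode, also group them by their level-$(j+1)$ cube.

By (1), each integer takes $O(R)$ values. In grid mode $A$ always lies in a cube of side at most $\sqrt{G_j}$, so it meets $O(R^d)$ cubes of the next level. Hence there are at most $J=O(R^{2D})$ parts.

The pivots *serve* a query $q$ if $q=\sum_k a_kq_k$ for some coefficients with $\sum_k a_k=1$ and all $|a_k|\le1$. This can be tested in constant time.

**Lemma 2.** *If the pivots serve $q$, then $f_q$ varies by at most $G_{j+1}/2$ on each part. If the pivots are drawn independently and uniformly from a set $B^\circ$, they serve at least $|B^\circ|/(D+1)$ of its members in expectation.*

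*Proof.* If $q$ is served, then $f_q-\sum_k a_kf_{q_k}$ is constant. So $f_q$ varies by at most $D\omega_{j+1}$ on a part.

Any $D+1=d+2$ points have an affine dependence. A point whose coefficient has the largest absolute value is served by the other $D$. For $D+1$ independent samples, symmetry shows that the last is served by the others with probability at least $1/(D+1)$. □

For a served query $q$ and a part $A'$, evaluate $f_q$ at one point of $A'$. There are three outcomes.

- If the value exceeds $G_{j+1}/2$, then $f_q>0$ on $A'$, and $q$ *rejects* the part.
- If the value is at most $-G_{j+1}/2$, then $f_q\le0$ on $A'$, and $q$ *accepts* the part.
- Otherwise $|f_q|\le G_{j+1}$ on $A'$, and the part is *open* for $q$.

### B. The budgeted recursion

Algorithm 2 receives a budget $\tau\ge1$ per query and may leave queries unanswered. Its parameters are

$$C=2^D(D+1),\qquad M=\lceil\log_2((4C)^\ell N)\rceil+1,$$

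$$\theta_0=\frac{N^{-\beta}}4,\qquad \theta_{j+1}=\frac{\theta_j}{16(D+1)M},\qquad I_j=\left\lceil 2(D+1)(2/\theta_j)^{D+2}\right\rceil .$$

```
Algorithm 2: Solve(j, A, B, τ), in a fixed mode
1  if j = ℓ then answer every q in B by the list (A), and return;
2  repeat I_j times                                  // one trial
3      draw D pivots independently and uniformly from B;
4      partition A into parts, and store them;
5      foreach unanswered q in B served by the pivots do
6          classify the parts; L_q ← the parts open for q;
7      for s = 1, 2, 4, ... while s ≤ 4Cτ do         // one stage
8          mark as eligible the q of line 5 with |L_q| ≤ 4Cτ/s;
9          foreach part A' do
10             B' ← the eligible q with A' in L_q;
11             if B' is nonempty then Solve(j+1, A', B', s);
12             delete A' from L_q for each q this call answers;
13     foreach q of line 5 with L_q empty do
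14         answer q by its accepted parts and the recursive
           answers it received in this trial;
```

Calls at level 0 will have $\tau\le N$. Hence every trial has at most $M$ stages.

**Lemma 3.** *Every answer of Algorithm 2 satisfies Definition 4 with $A$ in place of $X$. A call at level 0 takes time at most $\gamma(|A|+J\tau|B|)$, where $\gamma=N^{\beta\ell(D+2)}\Lambda^{O(1)}$.*

*Proof.* Recursive calls involve only open parts, so (1) is preserved. At level $\ell$, (1) gives $f_q\le g$ on $A$. Correctness follows by induction.

Suppose calls at level $j+1$ take time at most $\gamma_{j+1}(|A'|+Js|B'|)$, with $\gamma_{j+1}\ge1$. The calls of one stage use disjoint sets $A'$, and eligibility gives $\sum s|B'|\le4C\tau|B|$. Answers are linked lists, which are concatenated in constant time. So the remaining work of a trial is $O(M(|A|+J|B|))$. We may therefore take $\gamma_j=O(I_jM\gamma_{j+1})$ and $\gamma_\ell=O(1)$. □

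### C. Cutting the nodes of an unknown tree into pieces

Subsections C to E are used only in the analysis. Fix an index, and searches that attain $W_{\rm tol}$. Fix one tree $\mathcal T$ of the index, and run the algorithm in the mode that corresponds to it. A query *uses* $\mathcal T$ if its search is a layer $\mathcal S_q$ of $\mathcal T$. From now on, $q$ is *settled* at $v$ if $f_q\ge-4g$ on $K_v$ or $f_q\le4g$ on $K_v$.

The next lemma cuts a node into pieces that work for all settled queries at once.

**Lemma 4.** *For each node $v$ there are partitions of $P_v\cap X$ into level-$i$ pieces, for $0\le i\le\ell$, each refining the previous one. In a Euclidean tree, each level-$i$ piece lies in one level-$i$ cube. For every query $q$ settled at $v$:*

*(a) Only $O(H^DR^{2D}\Lambda^{D+1})$ level-$i$ pieces contain a point with $|f_q|\le G_i$.*

*(b) If $i\ge1$, and $p,p'$ lie in one level-$i$ piece and satisfy $|f_q(p)|,|f_q(p')|\le G_{i-1}$, then $|f_q(p)-f_q(p')|\le\omega_i$.*

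*Proof.* The barycentric subdivision of $K_v$ has at most $H^D$ maximal simplices. Assign each point to a simplex that contains it, and let $\lambda_0,\lambda_1,\dots$ be its barycentric coordinates there. There are at most $D+1$ of them.

Put $\eta=1/(120DR)$ and $\mu=c/U^2$, where $c>0$ is a small constant. Two points are in the same *class* if they have the same simplex and the same values $\lfloor\log_{1+\eta}(\lambda_k+\mu)\rfloor$ for all $k$. There are $O(H^D(R\Lambda)^{D+1})$ classes. In a lifted tree, the pieces at every level are the classes. In a Euclidean tree, the level-$i$ pieces are the nonempty intersections of classes with level-$i$ cubes.

Let $q$ be settled at $v$. Choose $h=4g+f_q$ or $h=4g-f_q$ so that $h\ge0$ on $K_v$. We have $h=O(U^2)$ on $K_v$, and $h\le5G_i$ wherever $|f_q|\le G_i$. Fix a simplex with vertices $v_k$, and express $h$ on it in one of three ways.

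*Case 1: the tree is lifted.* Then $h$ is affine, so $h=\Phi$ with $\Phi=\sum_k\lambda_kh(v_k)$.

*Case 2: the tree is Euclidean and $h=4g+f_q$.* Let $z$ be the point of the simplex nearest to $q$. Then

$$h(x)=\|x-z\|^2+\Phi(x),\qquad \Phi(x)=2\langle x-z,\,z-q\rangle+h(z).$$

The function $\Phi$ is affine, and it is nonnegative on the simplex by the choice of $z$. So $\Phi=\sum_k\lambda_k\Phi(v_k)$ with $0\le\Phi(v_k)\le h(v_k)$.

*Case 3: the tree is Euclidean and $h=4g-f_q$.* The identity $\sum_k\lambda_k\|v_k-q\|^2=\|x-q\|^2+\sum_k\lambda_k\|v_k-x\|^2$ gives $h=\Phi$, where

$$\Phi=\sum_k\lambda_kh(v_k)+\sum_k\lambda_k\|v_k-x\|^2=\sum_k\lambda_kh(v_k)+\sum_{k<k'}\lambda_k\lambda_{k'}\|v_k-v_{k'}\|^2 .$$

In all three cases, $\Phi\le h$, and $\Phi$ is a polynomial of degree at most 2 in $\lambda$. Its coefficients are nonnegative, and their sum is $\Sigma=O(U^2)$.

*Proof of (a).* In Case 1 we simply count the classes. A point with $|f_q|\le G_i$ lies within distance $\sqrt{5G_i}$ of $z$ in Case 2, and within that distance of some vertex $v_k$ in Case 3. So such points of one class meet $O(R^{d/2})$ level-$i$ cubes. Multiplying by the number of classes gives (a).

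*Proof of (b).* Let $p,p'$ have coordinates $\lambda,\lambda'$. Then $\lambda'_k\le(1+\eta)(\lambda_k+\mu)$ for all $k$. Adding $\mu$ to all variables raises each monomial by at most $3\mu$. Hence

$$\Phi(p')-\Phi(p)\le3\eta\,\Phi(p)+12\mu\Sigma .$$

The first term is at most $15\eta RG_i=G_i/(8D)$. For small enough $c$, the second is at most $1/(16D)\le G_i/(8D)$. By symmetry, $|\Phi(p)-\Phi(p')|\le\omega_i/2$.

In Case 2 the term $\|x-z\|^2$ must be added. Both points lie within distance $\sqrt{5RG_i}$ of $z$, and within distance $\sqrt d\,\Delta_i$ of each other. So this term changes by at most $2\sqrt{5RG_i}\,\sqrt d\,\Delta_i\le\omega_i/2$. □

### D. Bounding the damage done by the pivots

For $q$ settled at $v$, let $\phi_j(A,q,v)$ count the pairs $(i,\Pi)$ with the following properties: $j\le i\le\ell$, $\Pi$ is a level-$i$ piece of $v$, and $\Pi\cap A$ contains a point with $|f_q|\le G_i$. By Lemma 4(a), this count is at most some $\Gamma\ge1$ with

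$$\Gamma=O(H^DR^{2D}\Lambda^{D+1}).$$

The count is zero if $P_v$ misses $A$. It is at least 1 if $P_v$ meets $A$ and $|f_q|\le G_j$ on $A$.

For two layers $\mathcal F,\mathcal S$ for $X$, let $\mathcal F\wedge\mathcal S$ contain, for each $p\in X$, the deeper of their two nodes containing $p$. This is again a layer. We use a layer $\mathcal F$ to record how deep the earlier pivots have descended in $\mathcal T$. For a query $q$ that uses $\mathcal T$, define its *weight*

$$w_j(A,q,\mathcal F)=\sum_{\substack{v\in\mathcal F\wedge\mathcal S_q\\ v\in\mathcal F}}\phi_j(A,q,v)\;+\;\Gamma\sum_{\substack{v\in\mathcal F\wedge\mathcal S_q\\ v\notin\mathcal F}}\phi_j(A,q,v).$$

The second sum runs over the nodes where $q$ descends deeper than all earlier pivots. If $q$ becomes a pivot, it imposes these nodes on the other queries. The factor $\Gamma$ pays for this in advance, and it is paid only once along the recursion.

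**Lemma 5.** *Let $(A,B)$ satisfy (1) with $j<\ell$. Suppose $q\in B$ and the pivots $q_1,\dots,q_D\in B$ all use $\mathcal T$. Put $\mathcal F'=\mathcal F\wedge\mathcal S_{q_1}\wedge\dots\wedge\mathcal S_{q_D}$. Then, summing over the parts $A'$,*

$$\sum_{A'}w_{j+1}(A',q,\mathcal F')\le2^D\Big(w_j(A,q,\mathcal F)+\sum_{k=1}^Dw_j(A,q_k,\mathcal F)\Big).$$

*Proof.* Let $v\in\mathcal F'\wedge\mathcal S_q$. Then $q$ and all pivots are settled at $v$.

Let $\Pi$ be a piece of $v$ at a level $i\ge j+1$. It lies in one level-$(j+1)$ piece, and in grid mode it lies in one level-$(j+1)$ cube. By (1) and Lemma 4(b), each $f_{q_k}$ varies by at most $\omega_{j+1}$ on $\Pi\cap A$. So $\Pi\cap A$ meets at most $2^D$ parts, and

$$\sum_{A'}\phi_{j+1}(A',q,v)\le2^D\phi_j(A,q,v).$$

It remains to charge $\phi_j(A,q,v)$, multiplied by its new coefficient, to the right-hand side.

Suppose $v\in\mathcal F\cup\mathcal S_q$. Then $v\in\mathcal F\wedge\mathcal S_q$, so $v$ has a term in $w_j(A,q,\mathcal F)$. Its coefficient has not increased, because $v\in\mathcal F$ implies $v\in\mathcal F'$.

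Otherwise $v\in\mathcal S_{q_k}$ for some $k$. Then $v\in\mathcal F'$, so its new coefficient is 1. Also $v\in\mathcal F\wedge\mathcal S_{q_k}$ and $v\notin\mathcal F$. If $P_v$ meets $A$, then

$$\phi_j(A,q,v)\le\Gamma\le\Gamma\,\phi_j(A,q_k,v),$$

and the last expression is the term of $v$ in $w_j(A,q_k,\mathcal F)$. If $P_v$ misses $A$, there is nothing to charge. □

### E. Answering the light queries

Fix a call Solve$(j,A,B,\tau)$ and a layer $\mathcal F$. Call $q\in B$ *light* if it uses $\mathcal T$ and $w_j(A,q,\mathcal F)\le\tau$. Nothing is assumed about the other queries in $B$.

**Lemma 6.** *For every $\mathcal F$, the expected number of light queries left unanswered is at most $\theta_j|B|$.*

*Proof.* We use induction downward from $j=\ell$, where every query is answered.

*One trial with light pivots.* Condition on the past and on pivots that are all light, and define $\mathcal F'$ as in Lemma 5. For every light $q$,

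$$\sum_{A'}w_{j+1}(A',q,\mathcal F')\le C\tau. \tag{2}$$

Every open part contributes at least 1 to this sum. So initially $|L_q|\le C\tau$.

In stage $s$, call $(q,A')$ a *miss* if $q$ is passed to the call on $A'$, is light there with respect to $\mathcal F'$, and is not answered. The sets $B'$ of this stage have total size at most $4C\tau|B|/s$. By induction, the expected number of misses is at most $4\theta_{j+1}C\tau|B|/s$.

Call $q$ *unlucky* if it has more than $C\tau/s$ misses in some stage $s$. The expected number of unlucky queries is at most

$$4M\theta_{j+1}|B|=\frac{\theta_j|B|}{4(D+1)}.$$

Let $q$ be an unanswered light query that is served and not unlucky. It is eligible in stage 1. Suppose it is eligible in stage $s$. After that stage, $L_q$ contains only parts of weight above $s$ and misses. By (2) there are at most $C\tau/s$ of the former, so $|L_q|\le2C\tau/s$. Thus $q$ is eligible in stage $2s$. The last stage has $s>2C\tau$, after which $L_q$ is empty and $q$ is answered.

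*Repeating the trials.* Let $B^\circ$ be the set of unanswered light queries before a trial, and suppose $|B^\circ|\ge\theta_j|B|/2$. With probability at least $(\theta_j/2)^D$, all pivots fall in $B^\circ$. Given this, they are independent and uniform in $B^\circ$. By Lemma 2 they serve at least $\theta_j|B|/(2(D+1))$ members of $B^\circ$ in expectation.

Subtracting the unlucky queries, the trial answers in expectation at least

$$\frac{(\theta_j/2)^{D+1}}{2(D+1)}\,|B|\;\ge\;\frac{2|B|}{\theta_jI_j}$$

light queries.

Let $\pi$ be the probability that $|B^\circ|\ge\theta_j|B|/2$ still holds after the last trial. The same inequality holds before each trial with probability at least $\pi$. At most $|B|$ queries are answered in total, so $2\pi/\theta_j\le1$. The expected number left is therefore at most $\theta_j|B|/2+\pi|B|\le\theta_j|B|$. □

### F. The overall process and complexity

Let $\tau^*$ be the least power of two that is at least $|X|$. For $\tau=1,2,4,\dots,\tau^*/2$, let $B_\tau$ be the set of queries not yet answered. If it is nonempty, run Solve$(0,X,B_\tau,\tau)$ once in each mode. Finally, answer each query of the remaining set $B_{\tau^*}$ by scanning $X$.

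**Theorem 1.** *For fixed $d$ and $\sigma>0$ there is $\beta>0$ such that the following holds. The algorithm above always solves the tolerant range query. For every index with at most $N^\beta$ trees, its expected running time, and hence its expected output size, is $O(N^\sigma H^{2D}(|X|+W_{\rm tol}))$.*

*Proof.* Correctness follows from Lemma 3.

Let $w(q)$ be the weight of $q$ in its own tree at level 0, with $A=X$ and $\mathcal F=\{\text{root}\}$. Then $w(q)\le\Gamma^2|\mathcal S_q|$. Apply Lemma 6 to each tree and sum. Since $N^\beta\theta_0=1/4$,

$$\mathbb E|B_{2\tau}|\le\tfrac14\,\mathbb E|B_\tau|+|\{q:w(q)>\tau\}| .$$

Put $S=\sum_{\tau\le\tau^*}\tau\,\mathbb E|B_\tau|$, where $\tau$ ranges over powers of two. Multiplying the inequality by $2\tau$ and summing gives

$$S\le|Y|+S/2+4\sum_qw(q).$$

Since $|Y|\le W_{\rm tol}$, we get $S\le10\,\Gamma^2W_{\rm tol}$.

By Lemma 3, the expected time, including the final scans, is $O(\gamma(\Lambda|X|+JS))$. As $R=O(N^{2/\ell})$, we have $J\Gamma^2=H^{2D}N^{12D/\ell}\Lambda^{O(1)}$. Choose $\ell=\lceil36D/\sigma\rceil$ and $\beta=\sigma/(3\ell(D+2))$. The powers of $N$ then multiply to at most $N^{2\sigma/3}$, which leaves room for the logarithms. □

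## V. The new algorithm for DBSCAN

In this section we apply Theorem 1 with $\sigma/2$, so that further logarithmic factors are absorbed. All indexes have at most $N^\beta$ trees, for the corresponding $\beta$.

### A. Identifying core-points using a shrinking window

**Theorem 2.** *Let $X\subseteq P$, let $Y$ be a set of at most $N$ grid points, and let $k\ge1$. Each task below can be solved, always correctly, in expected time $O(N^\sigma H^{2D}(|X|+|Y|+W'))$.*

1. *Decide for all $q\in Y$ whether $\kappa_k(q,X)\le\epsilon$, and if so return a point of $X$ within distance $\epsilon$. Here $W'=W_k(X,Y)$.*
2. *Compute $\kappa_k(q,X)$ for all $q\in Y$. Here $W'$ is the least total cost of searches with $a=b=\kappa_k(q,X)^2$.*
3. *Compute a closest pair between $X$ and $Y$. Here $W'$ is the least total cost of searches with $a$ and $b$ equal to its squared distance.*

*Proof.* The case $|X|<k$ is trivial. Write $\kappa=\kappa_k(q,X)$. Each query keeps an integer window $[z_q,z_q+y]$ that contains $\kappa^2$. It also keeps a witness point at squared distance at most $z_q+y$. The width $y$ is common to all queries. Initially $z_q=0$ and $y=dU^2$.

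While $y\ge1$, put $x=\lfloor y/3\rfloor$. Make one tolerant range query with $t_q=z_q+x$ and $g=\max(x,1/2)$. Squared distances are integers, so there are two outcomes for each $q$.

- If $|Z_q|\ge k$, then $\kappa^2\le z_q+2x$. Take a new witness from $Z_q$.
- Otherwise $\kappa^2\ge z_q+x+1$. Increase $z_q$ by $x+1$.

Then replace $y$ by $\max(2x,\,y-x-1)$, which is at most $2y/3$. The invariants are preserved, and there are $O(\Lambda)$ rounds.

Every number in the window is within $2x+2\le4g$ of $t_q$. So a search whose $a$ and $b$ lie in the window is also a search for the tolerant range query. Theorem 1 now proves part 2.

For part 1, remove $q$ with the answer Yes as soon as $z_q+y\le E$, and with the answer No as soon as $z_q\ge E+1$. While $q$ remains, its window contains $[E,E+1]$. It therefore contains both $\epsilon^2$ and $\kappa^2$, as required.

For part 3, use one window for all queries, and test whether some $Z_q$ is nonempty. □

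Part 1 with $X=Y=P$ and $k=minpts$ identifies the core-points. With $X=P^\circ$, $Y=P\setminus P^\circ$ and $k=1$, it assigns the border and noise points.

### B. Final-clustering using decreasing tolerance

**Theorem 3.** *Given any list of pre-clusters, the clusters can be computed, always correctly, in expected time $O(N^\sigma H^{2D}(n+W_{\rm final}))$.*

*Proof.* Keep the core-points in a union-find structure. Its sets, called *groups*, are initially the pre-clusters. Let $g_0$ be the least power of two that is at least $dU^2$. Run rounds with tolerances $g=g_0,g_0/2,\dots,1$ and common threshold $t=E-g$. Then run a last round with $g=1/2$ and $t=E$.

At the start of a round, label the groups by binary numbers. Also write the pre-cluster numbers in binary, with a common length. For every binary string $\rho$, every bit position $i$ of the labels, and each $e\in\{0,1\}$, form two sets:

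- $X$ contains the points whose pre-cluster number begins with $\rho0$ and whose label has $i$-th bit $e$.
- $Y$ contains the points whose pre-cluster number begins with $\rho1$ and whose label has $i$-th bit $1-e$.

If both sets are nonempty, make a tolerant range query on them. Each point occurs in $O(\Lambda^2)$ calls per round. Any two core-points in different groups occur on opposite sides of some call.

Merge each $q$ with all of $Z_q$. To do so, merge $q$ with one point of each stored set in its answer, and merge the points of a stored set with each other the first time it is used. The number of union operations is at most proportional to the time of the call.

All points of $Z_q$ are within distance $\epsilon$ of $q$, so every merge is valid. After a round, all core-points at squared distance at most $t$ are in one group. In particular, the last round yields the clusters.

It also follows that, at the start of the round with tolerance $g$, core-points $p,q$ in different groups satisfy

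$$u(p,q)^2>E-2g. \tag{3}$$

In the first round the right-hand side is negative. In later rounds it is the previous threshold.

Consider a call, and a query $q\in Y$. Its set $X$ is contained in $X_q$. Take the search for $q$ counted in $W_{\rm final}$, and keep the nodes that meet $X$. Each of them contains a point $p\in X_q$ from a different group than $q$. By (3), at this node

$$a\ge\min(\epsilon,u(p,q))^2\ge t-2g,\qquad b=\epsilon^2\le t+g+1\le t+3g .$$

So these nodes form a search for the tolerant range query. Apply Theorem 1 and sum over the calls. Each point occurs in $O(\Lambda^3)$ calls in total. □

### C. The overall complexity

Combining Theorems 2 and 3 gives the main result.

**Theorem 4.** *For fixed $d$ and $\sigma>0$ there is $\beta>0$ such that the following holds. For every set of $n$ points in $\{0,\dots,U-1\}^d$ and all $\epsilon$ and $minpts$, Algorithm 1 returns an exact DBSCAN clustering. For every index with at most $N^\beta$ polytope trees and at most $H$ facets per region, its expected running time is*

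$$O\big(N^\sigma H^{2d+2}(n+W)\big),$$

*plus the time of the pre-clustering step. Here $W$ refers to the list of pre-clusters that this step produces.*

Using single points as pre-clusters costs $O(n)$ time. The pre-clusters of [4] can be obtained in $O(n\cdot minpts+n\log n)$ time from the all-$k$-nearest-neighbors algorithm of [19]. Lemma 1 then gives the following comparison.

**Corollary 1.** *Let $U=n^{O(1)}$, and fix $\sigma>0$. Consider any index of $n^{o(1)}$ polytope trees with $n^{o(1)}$ facets per region. If completing a range search from every point visits $V$ of its nodes, then Algorithm 1 with single-point pre-clusters takes expected time $O(n^\sigma V)$. The same bound holds against the nearest neighbor method of Lemma 1(2), apart from the time to form the same list of pre-clusters.*

### D. An example, and the limits of the benchmark

The choice of index matters even with two pre-clusters. Let $m\ge3$, $s=2m^2$, $\epsilon^2=2s^2-1$ and $minpts=3$. For $0\le i<m$, put $(i,\,m-i)$ in $\mathcal C_1$ and $(s+i,\,s+m-i)$ in $\mathcal C_2$. The two segments spanned by these sets are at squared distance $2s^2$, so the sets are the clusters. A tree that uses the two segments as regions has $W=O(n)$.

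Now take an axis-parallel box containing two points of $\mathcal C_1$. It contains $(i+1,\,m-i)$ for some $0\le i<m$. The squared distance from this point to any point of $\mathcal C_2$ is at most $2s^2-2s+2m^2<\epsilon^2$. So no point of $\mathcal C_2$ is settled at the box. Every Euclidean tree of axis-parallel boxes therefore has $W_{\rm final}=m^2=n^2/4$.

The benchmark requires searches to be completed, and some such requirement is needed. Suppose a competitor could stop at the first witness, visiting nodes in an order of its choice. Then every pair of pre-clusters that contains a pair within distance $\epsilon$ would cost almost nothing. An algorithm matching this could be stopped at a time limit, and would decide all such instances in $O(N^\sigma n)$ time with bounded error. For $d\ge5$, this would contradict the conjectured hardness of Hopcroft's problem on polynomially bounded integers.

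We make no claim about dual-tree traversals [20], which settle many queries with one test. Nor do we cover curved regions such as balls, or searches that switch trees midway. On some inputs these methods, or worst-case algorithms, may be faster. Algorithm 1 can be run alongside any of them.

## VI. Conclusion

In fixed dimension and on polynomially bounded integer data, one algorithm solves exact DBSCAN within a factor $n^\sigma$ of the cost of completed single-point searches in the best small collection of polytope trees with few facets. The same holds for nearest neighbor distances and the bichromatic closest pair. Within this class, proving that a good index exists is enough to obtain a fast algorithm. Extending the guarantee to dual-tree traversals, curved regions and real coordinates remains open.
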